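\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Dbb}{\mathbb{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\hx}{\hat x}
\newcommand{\hD}{\hat\Delta}
\newcommand{\norm}[1]{\lVert #1\rVert}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
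\newtheorem{remark}[theorem]{Remark}

\title{Nearly Exact Instantaneous Regret Bounds and\\ Rate-Optimal $(\epsilon,\delta)$-Stopping for GP-UCB}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian optimization can be stopped with a guarantee once a computable bound on its regret falls below a tolerance $\epsilon$. Wang, Wang and Wei (2026) gave such a bound for the instantaneous regret $r_t$ of the Gaussian process upper confidence bound algorithm (GP-UCB). Their bound is at least of order $\sqrt{\log t/t}$, so their criterion needs $\Omega(\epsilon^{-2}\log(1/\epsilon))$ evaluations. We construct a bound that holds under the same assumptions, for the same algorithm and at the same confidence level, and that is no larger than theirs at any $t\ge2$. For squared exponential kernels and Mat\'ern kernels with $\nu>2$ on a polytope, it is at most $(1+o(1))r_t+o(t^{-1/2})$. The associated criterion then stops after $\mathcal O(\epsilon^{-2}/\log(1/\epsilon))$ evaluations. When the maximizer is not a vertex, we prove that no stopping rule for the same run improves on this order. A polynomially growing exploration parameter reduces the stopping time by a power of $\epsilon$, again with a matching lower bound.
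\end{abstract}

\section{Introduction}

Bayesian optimization (BO) treats problems of the form
\begin{equation}\label{eq:prob}
 \underset{x\in D}{\text{maximize}}\quad f(x),\qquad D\subset\Rbb^d,
\end{equation}
in which $f$ is accessible only through costly and noisy evaluations. A Gaussian process (GP) summarizes the data, and an acquisition function picks the next query. Since every query has a price, one would like to end the run as soon as some point is known to be $\epsilon$-optimal with probability $1-\delta$. This paper determines how soon that is possible for the GP upper confidence bound algorithm (GP-UCB) of \citet{srinivas}.

Several stopping rules are available. \citet{makarova} monitor the gap between upper and lower confidence bounds. \citet{wilson} estimates the posterior probability of $\epsilon$-optimality by Monte Carlo, and proves correctness and eventual termination, without a rate. \citet{tavory} study certificates when the GP model is selected from the data. The work closest to ours is that of \citet{www}. Their main theorem tightens the instantaneous regret bound of \citet{srinivas} by optimizing its confidence parameters and its discretization, and they stop when the tightened bound is below $\epsilon$. The gain is a constant factor.

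Two other lines of work sharpen the analysis of GP-UCB. The first reduces the confidence coefficient. \citet{contal} use chaining. \citet{zheng} shows that the worst-case coefficient of a uniform band after $n$ observations has order $\sqrt{\log\log n}$ for the squared exponential (SE) kernel and $\sqrt{\log n}$ for Mat\'ern kernels. The second exploits the concentration of the queries near the maximizer \citep{scarlett,iwazaki,takeno,wangmle,zheng}. For the cumulative regret of standard GP-UCB with the SE kernel, it gives $\mathcal O(\sqrt T\log T)$ with high probability \citep{iwazaki} and $\mathcal O(\sqrt{T\log T\log\log T})$ in expectation \citep{zheng}.

None of these refinements takes a confidence-bound gap below order $t^{-1/2}$, because no value of $f$ is known more precisely than that. Regret, however, is a difference of two values. Near the maximizer such differences are known much more precisely than the values themselves, and we build our bound on them. Our contributions are the following.
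\begin{itemize}[nosep]
\item We give a time-uniform instantaneous regret bound that is no larger than that of \citet{www} for all $t\ge 2$, under their assumptions. For SE and Mat\'ern ($\nu>2$) kernels on a polytope, it is at most a constant close to one times $r_t$, plus $\mathcal O(\log\log t/\sqrt{t\log t})$ (Theorem~\ref{thm:main}). The earlier bound exceeds $r_t$ by $\Omega(\sqrt{\log t/t})$.
\item In the same setting, we reduce the stopping time of unmodified GP-UCB from $\Omega(\epsilon^{-2}\log(1/\epsilon))$ to $\mathcal O(\epsilon^{-2}/\log(1/\epsilon))$. With exploration parameter $t^\theta$, it is $\mathcal O(\epsilon^{-2/(1+\theta)})$ (Theorem~\ref{thm:stop}).
\item When the maximizer is not a vertex, we prove that these stopping times have the best possible order along the GP-UCB run. We also prove that no valid regret bound beats ours by more than a factor $\mathcal O(\log\log t)$ (Theorem~\ref{thm:lower}).
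\end{itemize}

\section{Background}

At iteration $t$ we query $x_t\in D$ and observe $y_t=f(x_t)+\epsilon_t$. The Euclidean norm is written $|\cdot|$.

\subsection{Gaussian Processes}
Let $f\sim GP(0,k)$ with $k(x,x)=1$, let the noise be Gaussian with variance $\sigma^2$, and let $\cF_n$ be generated by the first $n$ queries and observations. Given $\cF_n$, the objective is a GP with mean and covariance
\[
 \mu_n(x)=\mathbf k_n(x)^\top(\mathbf K_n+\sigma^2I)^{-1}y_{1:n},\qquad
 k_n(x,x')=k(x,x')-\mathbf k_n(x)^\top(\mathbf K_n+\sigma^2I)^{-1}\mathbf k_n(x'),
\]
where $\mathbf k_n(x)=[k(x_i,x)]_{i\le n}$ and $\mathbf K_n=[k(x_i,x_j)]_{i,j\le n}$. We put $\sigma_n^2(x)=k_n(x,x)$ and $e_n=f-\mu_n$. For every design,
\begin{equation}\label{eq:floor}
 \sigma/\sqrt{n+\sigma^2}\le\sigma_n(x)\le1 .
\end{equation}
The SE kernel is $\exp(-|x-x'|^2/2l^2)$. The Mat\'ern kernel with smoothness $\nu$ is the stationary kernel whose spectral density is proportional to $(2\nu/l^2+|\omega|^2)^{-\nu-d/2}$. We assign $\nu=\infty$ to the SE kernel.

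\subsection{Acquisition Function}
GP-UCB selects, with measurable tie-breaking,
\[
 x_t\in\arg\max_{x\in D}\ \mu_{t-1}(x)+\beta_t^{1/2}\sigma_{t-1}(x).
\]
Fix $\delta\in(0,1)$ and put $\pi_t=\pi^2t^2/6$. With $a,b,r$ as in Assumption~\ref{as:bayes} below, the standard parameter is
\[
 \beta_t^0=2\log(4\pi_t/\delta)+2d\log\bigl(dt^2br\sqrt{\log(4da/\delta)}\bigr)=4(d+1)\log t+\mathcal O(1).
\]
We allow any positive deterministic sequence $\beta_t\ge\beta_t^0$. The algorithm analyzed by \citet{www} is the case $\beta_t=\beta_t^0$.

\subsection{Analytic Settings}
Let $x^*$ maximize $f$. Write $\Delta(x)=f(x^*)-f(x)$, $r_t=\Delta(x_t)$ and $R_T=\sum_{t\le T}r_t$. The validity of our bounds needs only the assumption made by \citet{www}.

\begin{assumption}\label{as:bayes}
The set $D\subseteq[0,r]^d$ is compact and convex, and $f\sim GP(0,k)$ with $k(x,x)=1$. For some $a,b>0$ and every $L>0$, the probability that $f$ is $L$-Lipschitz in the $1$-norm is at least $1-da\,e^{-L^2/b^2}$. The noise variables are i.i.d.\ $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and are independent of $f$.
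\end{assumption}

We take $da>\delta$, since otherwise $f$ is constant with probability at least $1-\delta$. Fix $n_L>1$ and define
\[
 L_\delta=b\sqrt{\log(n_Lda/\delta)},\qquad \delta_0=\frac{6}{\pi^2}\Bigl(1-\frac1{n_L}\Bigr)\delta .
\]
Let $\cL$ be the event that $f$ is $L_\delta$-Lipschitz, so that $\Pbb(\cL^c)\le\delta/n_L$. The rates use a second assumption.

\begin{assumption}\label{as:smooth}
The set $D$ has nonempty interior, and $k$ is an SE kernel or a Mat\'ern kernel with $\nu>2$. The sequence $\beta_t$ is nondecreasing, $\beta_{2t}\le2\beta_t$ for large $t$, and $\beta_t=\mathcal O(t^\theta)$ for some
\[
 0<\theta<\theta_*:=\min\{1-2/\nu,\ (1+d/\nu)^{-1}\}.
\]
\end{assumption}

These are the kernels for which \citet{srinivas} verify the Lipschitz condition, and they include both kernels in the experiments of \citet{www}. The sequence $\beta_t^0$ is always admissible. Under Assumption~\ref{as:smooth}, $x^*$ is almost surely unique (Lemma~\ref{lem:growth}). We define two events $\cI\subseteq\cC$:
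\begin{align*}
 \cC&=\{x^*\in\operatorname{int}D,\ \text{or $D$ is a polytope}\},\\
 \cI&=\{x^*\in\operatorname{int}D,\ \text{or $D$ is a polytope and $x^*$ is not a vertex}\}.
\end{align*}
For a box, $\cC$ always holds. The letter $C$ denotes deterministic constants that depend only on $d,\nu,\theta$, and only on $d$ when $\beta_t=\beta_t^0$. In almost sure statements, the thresholds implied by ``large $t$'' and ``small $\epsilon$'' may be random.

\section{Stopping Criteria}\label{se:main}

We start from the bound of \citet{www}. Let $\bar\Phi$ be the standard normal tail function. Their subproblem selects positive $\cF_{t-1}$-measurable parameters $\eta_t,\alpha_t,s_t$ that satisfy $\alpha_t\le\beta_t$ and
\begin{equation}\label{eq:budget}
 \bar\Phi(\eta_t^{1/2})+\bigl[(rdL_\delta t^{s_t})^d+1\bigr]\bar\Phi(\alpha_t^{1/2})\le\frac{\delta(1-1/n_L)}{\pi_t}=\frac{\delta_0}{t^2}.
\end{equation}
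Their bound is
\[
 \bar c_t=(\beta_t^{1/2}+\eta_t^{1/2})\sigma_{t-1}(x_t)-(\beta_t^{1/2}-\alpha_t^{1/2})\frac{\sigma}{\sqrt{t+\sigma^2}}+t^{-s_t}.
\]
Everything below holds for any feasible choice of the parameters, including the optimal one. If there is none, we set $\bar c_t=\infty$.

\begin{lemma}[{\citealp[proof of Theorem 3.6]{www}}]\label{lem:old}
Under Assumption~\ref{as:bayes}, $\Pbb(\cL\cap\{r_t>\bar c_t\})\le\delta_0/t^2$ for every $t\ge1$.
\end{lemma}

Their proof is written for $\beta_t^0$, but it uses $\beta_t$ only through the UCB rule and the inequality $\alpha_t\le\beta_t$. Summing over $t$ gives their main theorem. Their criterion needs at least $\bar\tau_\epsilon=\inf\{n\ge0:\bar c_{n+1}\le\epsilon\}$ observations. The next result shows the limits of tuning the parameters.

\begin{proposition}\label{prop:old}
Under Assumption~\ref{as:bayes}, on every run,
\[
 \bar c_t\ge(4-o(1))\,\sigma\sqrt{\log t/t},\qquad \bar\tau_\epsilon\ge(32-o(1))\,\sigma^2\epsilon^{-2}\log(1/\epsilon).
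\]
If Assumption~\ref{as:smooth} also holds, then almost surely $\bar c_t\ge r_t+\frac\sigma2\sqrt{\log t/t}$ for all large $t$.
\end{proposition}

\subsection{Tightened Instantaneous Regret Bounds for GP-UCB}\label{se:bound}

Let $\Dbb_n\subset D$ be a deterministic set of $\mathcal O(n^d)$ points such that every $x\in D$ is within $1$-norm distance $1/(nL_\delta)$ of its nearest point $[x]_n\in\Dbb_n$. Define the incumbent and the estimated gaps by
\[
 \hx_n\in\arg\max_{x\in\Dbb_n}\mu_n(x),\qquad \hD_n(x)=\mu_n(\hx_n)-\mu_n(x)\ge0\quad(x\in\Dbb_n).
\]
We look for a band in which $\hD_n(x)$ estimates $f(\hx_n)-f(x)$ up to a relative error $\kappa\in(0,1]$ and an absolute error $w>0$.

\paragraph{Optimization Subproblem Formulation}
Given $\cF_n$, consider the centered Gaussian process
\[
 X_w(x)=\frac{e_n(x)-e_n(\hx_n)}{w+\kappa\hD_n(x)},\qquad x\in\Dbb_n .
\]
Let $\rho_w(x,x')$ be the posterior standard deviation of $X_w(x)-X_w(x')$, which is explicit in terms of $\mu_n$ and $k_n$. Put $v=\max_x\rho_w(x,\hx_n)$. For $m\ge1$, let $T_m$ be a maximal subset of $\Dbb_n$ whose pairwise $\rho_w$-distances exceed $2^{-m}v$, found by a greedy pass in a fixed order. For $p\in(0,1)$, define
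\begin{equation}\label{eq:sub}
\begin{aligned}
 \Gamma_n(w)&=\sum_{m\ge1}2^{1-m}v\sqrt{2\log(2^m|T_m|/p)},\\
 w_n(\kappa,p)&=\min\bigl\{w\in\{2^i/n:i=0,1,\dots\}:\ \Gamma_n(w)\le1\bigr\}.
\end{aligned}
\end{equation}
The minimum exists because $v\le2/w$ and $|T_m|\le|\Dbb_n|$. The subproblem is a one-dimensional search. It involves no sampling and no smoothness constant other than $L_\delta$.

\begin{lemma}\label{lem:band}
Let Assumption~\ref{as:bayes} hold and put $w=w_n(\kappa,p)$. The event
\[
 \cE_n(\kappa,p)=\bigl\{|f(\hx_n)-f(x)-\hD_n(x)|\le w+\kappa\hD_n(x)\ \text{ for all }x\in\Dbb_n\bigr\}
\]
has probability at least $1-p$ given $\cF_n$. On $\cL\cap\cE_n(\kappa,p)$,
\begin{equation}\label{eq:cert}
 \Delta(\hx_n)\le w+\frac1n,\qquad \Delta(x)\le(1+\kappa)\hD_n([x]_n)+2w+\frac2n\quad\text{for all }x\in D.
\end{equation}
\end{lemma}

The second inequality covers every point of $D$, and hence all future queries. It is therefore enough to solve \eqref{eq:sub} at powers of two. Choose deterministic $\kappa_n\in(0,\frac12]$, and put $p_n=\delta_0/((j+1)(j+2))$ for $n=2^j$, $j\ge0$. For $t\ge2$, let $n=n(t)$ be the power of two with $n<t\le2n$, and set
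\begin{equation}\label{eq:ct}
 c_t=\min\Bigl\{\bar c_t,\ (1+\kappa_n)\hD_n([x_t]_n)+2w_n(\kappa_n,p_n)+\frac2n\Bigr\}.
\end{equation}
This quantity is $\cF_{t-1}$-measurable. Our main result follows.

\begin{theorem}\label{thm:main}
\begin{enumerate}[label=(\roman*)]
\item Under Assumption~\ref{as:bayes}, with probability at least $1-\delta$,
\[
 r_t\le c_t\le\bar c_t\qquad\text{for all }t\ge2 .
\]
\item Suppose also that Assumption~\ref{as:smooth} holds and $1/\kappa_n=\mathcal O(\log\log n)$. Almost surely on $\cC$, for all large $t$,
\begin{equation}\label{eq:main}
 c_t\le(1+4\kappa_{n(t)})\,r_t+\frac{C\sigma\log\log t}{\kappa_{n(t)}\sqrt{t\beta_t}} .
\end{equation}
Without the restriction to $\cC$, the same holds with the last term replaced by $C\sigma\sqrt{\log\log t/t}$.
\end{enumerate}
\end{theorem}

Take standard GP-UCB on a box. A constant $\kappa_n$ makes the last term of \eqref{eq:main} of order $\log\log t/\sqrt{t\log t}$. The choice $\kappa_n=1/\log\log n$ for large $n$ gives $c_t\le(1+o(1))r_t+o(t^{-1/2})$.

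\paragraph{Summary of Proof Techniques}
\begin{enumerate}[nosep,leftmargin=*]
\item The band combines known devices. Confidence bounds for differences are used in linear bandits \citep{soare} and in the termination proof of \citet{wilson}. Division by the gap comes from ratio-type inequalities \citep{gine}, and appears in pure exploration in \citet{katz}. Chaining over greedy posterior nets is used by \citet{contal}. \citet{www} observe that testing less often shortens the union bound.
\item We bound the sum of posterior standard deviations without logarithmic loss. We localize near $x^*$ as in \citet{scarlett} and \citet{iwazaki}. In place of the information gain, we track the total posterior variance at a bounded number of interpolation nodes.
\item We show that the UCB rule forces the slope of $f$ at $x^*$ to be learned accurately. This step takes the bound below $t^{-1/2}$.
\end{enumerate}

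\paragraph{Sketch of Proof}
We first prove $\sigma_n(x)\le C(\sigma/\sqrt n+\Delta(x)/\sqrt{\beta_n})$ on all of $D$. Thus $f$ is known to within $\mathcal O(\sigma/\sqrt n)$ throughout the region $\{\Delta\le\sigma\sqrt{\beta_n/n}\}$. Polynomial interpolation along rays from $x^*$ then shows that, in this region, $f(x)-f(x^*)$ has posterior standard deviation $\mathcal O(\sqrt{\zeta_n\Delta(x)})$ with $\zeta_n=\sigma/\sqrt{n\beta_n}$. Since $\sqrt{\zeta_n\Delta}\le\kappa\Delta+\zeta_n/\kappa$, the width $w$ can be of order $\zeta_n/\kappa$ at a fixed confidence level. Chaining costs only a constant, because $X_w$ is a process of rank at most $d$ plus a vanishing remainder. Complete proofs are in the appendices.

\subsection{Stopping Time}\label{se:stop}

A stopping rule uses its band only once, at the moment it stops. Lemma~\ref{lem:band} holds conditionally on the data, so this band needs no union bound over time.

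\begin{algorithm}[h]
\caption{GP-UCB with a gap-based stopping criterion}\label{alg}
\begin{algorithmic}[1]
\For{$n=1,2,\dots$}
\State Query the GP-UCB point $x_n$, observe $y_n$, and update the posterior.
\State If $w_n(1,\delta_0)+1/n\le\epsilon$, stop and return $\hx_n$.
\State If $\bar c_{n+1}\le\epsilon$, stop and return $x_{n+1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\tau_\epsilon$ be the number of observations made by Algorithm~\ref{alg}, and let $\xi_\epsilon$ be its output. Define
\[
 n_\epsilon=\min\{n\ge1:\ n\beta_n\ge\sigma^2/\epsilon^2\}.
\]

\begin{theorem}\label{thm:stop}
\begin{enumerate}[label=(\roman*)]
\item Under Assumption~\ref{as:bayes}, for every $\epsilon\in(0,1)$, we have $\tau_\epsilon\le\bar\tau_\epsilon$ and $\Pbb(\tau_\epsilon<\infty,\ \Delta(\xi_\epsilon)>\epsilon)\le\delta$.
\item If Assumption~\ref{as:smooth} also holds, then $\tau_\epsilon<\infty$ almost surely. Moreover, almost surely, for all small $\epsilon$,
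\[
 \tau_\epsilon\le C\log(e/\delta_0)\,\frac{\sigma^2}{\epsilon^2},\qquad\text{and on }\cC,\qquad \tau_\epsilon\le C\log^2(e/\delta_0)\,n_\epsilon .
\]
\end{enumerate}
\end{theorem}

For $\beta_t=\beta_t^0$ we have
\[
 n_\epsilon\sim\frac{\sigma^2}{8(d+1)\,\epsilon^2\log(1/\epsilon)} .
\]
By Proposition~\ref{prop:old}, on $\cC$ the new criterion ends the same run earlier by a factor $\Omega(\log^2(1/\epsilon))$.

\begin{remark}[Implications for the choice of $\beta_t$]
For $\beta_t=\max\{\beta_t^0,t^\theta\}$ with $0<\theta<\theta_*$, we have $n_\epsilon\sim(\sigma/\epsilon)^{2/(1+\theta)}$. More exploration thus gives a polynomially earlier stop. For the SE kernel, the exponent can be arbitrarily close to $1$. The lower bound on $\bar\tau_\epsilon$ in Proposition~\ref{prop:old} does not improve with $\beta_t$.
\end{remark}

\subsection{Lower Bounds}\label{se:lower}

The next theorem applies to every regret bound and every stopping rule that can be attached to the GP-UCB run, regardless of computational cost. It covers, for example, the rule of \citet{wilson} with exact posterior probabilities.

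\begin{theorem}\label{thm:lower}
Under Assumptions~\ref{as:bayes} and~\ref{as:smooth}, $\Pbb(\cI)>0$, and the following hold.
\begin{enumerate}[label=(\roman*)]
\item Let $c_t'\ge0$ be $\cF_t$-measurable. Almost surely on $\cI\cap\{r_t\le c_t'\text{ for all large }t\}$,
\[
 \liminf_{t\to\infty}c_t'\sqrt{t\beta_t}>0 .
\]
On this event, $c_t/c_t'=\mathcal O(\log\log t)$ when $\kappa_n$ is constant.
\item For each $\epsilon$, let $\tau_\epsilon'$ be a stopping time with an $\cF_{\tau'_\epsilon}$-measurable output $\xi'_\epsilon\in D$. Then
\[
 \lim_{u\downarrow0}\ \limsup_{\epsilon\downarrow0}\ \Pbb\bigl(\cI,\ \tau'_\epsilon\le un_\epsilon,\ \Delta(\xi'_\epsilon)\le\epsilon\bigr)=0 .
\]
In particular, suppose $\Pbb(\tau'_\epsilon<\infty,\Delta(\xi'_\epsilon)>\epsilon)\le\delta<\Pbb(\cI)$ for all $\epsilon$. Then there is $u>0$ such that $\Pbb(\tau'_\epsilon>un_\epsilon)\ge(\Pbb(\cI)-\delta)/2$ for all small $\epsilon$.
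\end{enumerate}
\end{theorem}

The same estimates give the exact almost sure order of the cumulative regret, and show that our bounds recover its leading term.

\begin{corollary}\label{cor:cum}
Under Assumptions~\ref{as:bayes} and~\ref{as:smooth}, almost surely $R_T\le C\sigma\sqrt{T\beta_T}$ for large $T$, and $\liminf_T R_T/\sqrt{T\beta_T}>0$ on $\cI$. If $\kappa_n=1/\log\log n$ for large $n$, then $\sum_{t=2}^Tc_t/R_T\to1$ almost surely on the intersection of $\cI$ with the event in Theorem~\ref{thm:main}(i).
\end{corollary}

\section{Scope and Limitations}

All guarantees assume a correctly specified prior. Validity and the comparisons $c_t\le\bar c_t$ and $\tau_\epsilon\le\bar\tau_\epsilon$ hold at finite times. We make no claim at $t=1$, where $\bar c_1\ge1$, because the failure probability of that iteration pays for the new band. The improved rates need Assumption~\ref{as:smooth} and are asymptotic. We do not quantify the random time at which they take effect, so they do not imply upper bounds in expectation. The lower bounds exclude vertices of polytopes and boundary points of other domains, and a factor $\log\log t$ remains in Theorem~\ref{thm:lower}(i). Finally, subproblem \eqref{eq:sub} works on $\mathcal O(n^d)$ points and is much more expensive than that of \citet{www}. We report no experiments.

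\section{Conclusions}

A confidence band for gaps gives a regret bound for GP-UCB that is at least as tight as the previous one after the first iteration. For smooth kernels on polytopes, it follows the true regret up to a factor $1+o(1)$ and an additive $o(t^{-1/2})$. Away from vertices, the number of evaluations needed to certify accuracy $\epsilon$ is determined, up to constants, by the relation $n\beta_n\asymp\sigma^2/\epsilon^2$.

\appendix

\section{Proofs of the Finite-Time Guarantees in Section~\ref{se:main}}

This appendix uses only Assumption~\ref{as:bayes}.

\begin{proof}[Proof of Lemma~\ref{lem:band}]
Condition on $\cF_n$ and put $T_0=\{\hx_n\}$, so that $X_w$ vanishes on $T_0$. For every $m\ge0$, each point of $\Dbb_n$ is within $\rho_w$-distance $2^{-m}v$ of $T_m$. For $m\ge1$, link each point of $T_m$ to a nearest point of $T_{m-1}$. A standard normal $Z$ satisfies $\Pbb(|Z|>z)\le e^{-z^2/2}$. Hence the increment of $X_w$ along such a link exceeds $2^{1-m}v\sqrt{2\log(2^m|T_m|/p)}$ in absolute value with probability at most $2^{-m}p/|T_m|$. With probability at least $1-p$, no link exceeds its threshold.

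Since $\Dbb_n$ is finite, for large $m$ each of its points is at distance zero from $T_m$. Summing along the links gives $\max|X_w|\le\Gamma_n(w)\le1$. This is the event $\cE_n(\kappa,p)$, because $f(\hx_n)-f(x)-\hD_n(x)=e_n(\hx_n)-e_n(x)$.

On $\cL$ we have $|f(x)-f([x]_n)|\le1/n$. On $\cL\cap\cE_n(\kappa,p)$ it follows that
\[
 -w-\tfrac1n\le(1-\kappa)\hD_n([x]_n)-w-\tfrac1n\le f(\hx_n)-f(x)\le(1+\kappa)\hD_n([x]_n)+w+\tfrac1n
\]
for all $x\in D$. The lower bound at $x^*$ is the first part of \eqref{eq:cert}. Adding the upper bound gives the second part.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main}(i) and~\ref{thm:stop}(i)]
Let $\mathcal W=\cL\cap\{r_t\le\bar c_t\text{ for all }t\ge2\}$. By Lemma~\ref{lem:old},
\[
 \Pbb(\mathcal W^c)\le\delta/n_L+\delta_0(\pi^2/6-1)=\delta-\delta_0 .
\]
The numbers $p_{2^j}$ sum to $\delta_0$. So, with probability at least $1-\delta$, the event $\mathcal W$ and all events $\cE_n(\kappa_n,p_n)$ with $n=2^j$ hold. Then \eqref{eq:cert} gives $r_t\le c_t$ for all $t\ge2$. The inequality $c_t\le\bar c_t$ holds by definition.

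Now consider Algorithm~\ref{alg}. By \eqref{eq:floor}, $\bar c_1\ge1>\epsilon$, so $\bar\tau_\epsilon\ge1$ and $\tau_\epsilon\le\bar\tau_\epsilon$. The output is $\epsilon$-optimal on $\mathcal W\cap\{\tau_\epsilon=n\}\cap\cE_n(1,\delta_0)$. Since $\{\tau_\epsilon=n\}\in\cF_n$,
\[
 \sum_n\Pbb\bigl(\{\tau_\epsilon=n\}\setminus\cE_n(1,\delta_0)\bigr)\le\delta_0\sum_n\Pbb(\tau_\epsilon=n)\le\delta_0 .
\]
The total error probability is therefore at most $\delta$.
\end{proof}

\section{The Posterior Along a GP-UCB Run}\label{ap:post}

From here on, both assumptions hold unless stated otherwise. Fix a non-integer $\varrho\in(2,\nu)$ such that
\begin{equation}\label{eq:theta}
 \theta<1-2/\varrho,\qquad \theta(1+d/\varrho)<1,
\end{equation}
and put $J=\lfloor\varrho\rfloor$ and $\gamma=\min\{\varrho-2,1\}$. Constants $C$ depend only on $d$ and $J$. For $\beta_t^0$, the exponent $\theta$ can be arbitrarily small, so we can take $J=2$. The letter $K$ denotes positive, almost surely finite random variables that do not depend on time or on the point of $D$. Both $C$ and $K$ may change from line to line.

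\paragraph{Feature map.}
Let $H$ be the reproducing kernel Hilbert space of $k$ on $\Rbb^d$, and let $\varphi(x)=k(x,\cdot)$. Define
\[
 A_n=I+\sigma^{-2}\sum_{i\le n}\varphi(x_i)\otimes\varphi(x_i),\qquad \langle h,h'\rangle_n=\langle h,A_n^{-1}h'\rangle_H .
\]
The Woodbury identity gives $k_n(x,x')=\langle\varphi(x),\varphi(x')\rangle_n$. The norms $\norm\cdot_n$ decrease in $n$ and are bounded by $\norm\cdot_H$. With $\partial_u=u\cdot\nabla$, the posterior standard deviation of $\partial_uf(x)$ is $\norm{\partial_u\varphi(x)}_n$. These norms are functions of the design, so we may evaluate them pathwise at random points such as $x^*$.

\paragraph{Standard facts.}
The spectral density $\hat k$ is positive and continuous, and $\int|\omega|^{2\varrho}\hat k(\omega)\,d\omega<\infty$. We use three consequences.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item The map $\varphi$ is isometric to $x\mapsto e^{i\omega\cdot x}\in L^2(\hat k)$. It thus has bounded derivatives up to order $J$, and those of order $J$ are $(\varrho-J)$-H\"older. At distance $z$, its Taylor remainders of degrees $J$ and $2$ have $H$-norm $\mathcal O(z^\varrho)$ and $\mathcal O(z^{2+\gamma})$. Its second derivatives are $\gamma$-H\"older.
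\item Every real function with a bounded, compactly supported Fourier transform lies in $H$. Hence every smooth function on $\Rbb^d$ can be approximated in $C^1(D)$ by elements of $H$.
\item By (F1) and Kolmogorov's criterion, $f$ is a Gaussian element of $C^2(D)$, and its norm is integrable \citep{adler,bogachev}. The martingale convergence theorem in Banach spaces \citep{pisier} shows that $\mu_n=\Ebb[f\mid\cF_n]$ converges almost surely in $C^2(D)$.
\end{enumerate}

Quadratic growth at the maximizer is known on boxes \citep[see][Lemma 2]{iwazaki}. We include a proof for all convex domains.

\begin{lemma}\label{lem:growth}
Almost surely, $|x-x^*|^2\le K\Delta(x)$ for all $x\in D$. Almost surely on $\cC$, there is also $z_0>0$ with the following property. If $x^*+u\in D$, $\Lambda\ge1$ and $\Lambda|u|\le z_0$, then
\begin{equation}\label{eq:dilate}
 x^*+\Lambda u\in D,\qquad \Delta(x^*+\Lambda u)\le2\Lambda^2\Delta(x^*+u).
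\end{equation}
\end{lemma}
\begin{proof}
By (F2), choose $h\in H^d$ whose Jacobian is within $1/2$ of the identity in operator norm on $D$. Convexity of $D$ gives $|h(x)-h(x')|\ge|x-x'|/2$.

For a fixed path $f$, the function $G(y)=\max_D(f+y\cdot h)$ is convex and Lipschitz on $\Rbb^d$. By Alexandrov's theorem \citep{evans}, $G$ has a second-order expansion at almost every $y$. Fix such a $y$, let $F=f+y\cdot h$, and let $x_y$ maximize $F$. Then $h(x_y)$ is a subgradient of $G$ at $y$, so it equals $\nabla G(y)$. The expansion for small $u$ and the Lipschitz bound for the remaining $u$ give some $M<\infty$ with
\[
 F(x)+u\cdot h(x)\le G(y+u)\le F(x_y)+u\cdot h(x_y)+M|u|^2\qquad(x\in D,\ u\in\Rbb^d).
\]
The choice $u=(h(x)-h(x_y))/(2M)$ yields $F(x_y)-F(x)\ge|x-x_y|^2/(16M)$. By Fubini's theorem, there is a deterministic $y$ for which $f+y\cdot h$ almost surely has this growth property. By the Cameron--Martin theorem \citep{bogachev}, $f+y\cdot h$ and $f$ have equivalent laws. This proves the first claim.

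The inclusion in \eqref{eq:dilate} is clear for interior $x^*$. For a polytope, the constraints active at $x^*$ are homogeneous in $u$, and the others hold near $x^*$. Next, write
\[
 \Delta(x^*+u)=-\partial_uf(x^*)-\tfrac12\partial_u^2f(x^*)+o(|u|^2).
\]
The linear term is nonnegative for feasible $u$, and $\Lambda\le\Lambda^2$. Hence $\Delta(x^*+\Lambda u)\le\Lambda^2(\Delta(x^*+u)+o(1)|u|^2)$, uniformly as $\Lambda|u|\to0$. Quadratic growth absorbs the last term.
\end{proof}

\begin{lemma}\label{lem:crude}
Put $B_n=\beta_{n+1}^{1/2}$ and $S_n=\sigma_n(x_{n+1})$. Almost surely, for all large $n$ and all $x\in D$,
\begin{gather}
 |e_n(x)|\le\sqrt{(d+\tfrac52)\log n}\;\sigma_n(x),\label{eq:crude}\\
 \Delta(x_{n+1})\le\tfrac53B_nS_n,\qquad \sigma_n(x)\le5S_n+3\Delta(x)/B_n.\label{eq:ucb}
\end{gather}
\end{lemma}
\begin{proof}
Take a deterministic net of $D$ with mesh $1/(\sqrt n\log n)$ and $\mathcal O(n^{d/2}\log^dn)$ points. The probability that $|e_n|>\sqrt{(d+9/4)\log n}\,\sigma_n$ somewhere on the net is $\mathcal O(n^{-9/8}\log^dn)$, which is summable. By (F1) and (F3), the functions $\sigma_n$ and $e_n$ are Lipschitz uniformly in $n$. By \eqref{eq:floor}, passing to the nearest net point changes each of them by $o(\sigma_n(x))$, uniformly in $x$. The Borel--Cantelli lemma gives \eqref{eq:crude}.

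Since $(d+5/2)/(4d+4)\le7/16<4/9$, we have $|e_n|\le\frac23B_n\sigma_n$ for large $n$. The UCB rule then gives
\[
 f(x)+\tfrac13B_n\sigma_n(x)\le\mu_n(x)+B_n\sigma_n(x)\le\mu_n(x_{n+1})+B_nS_n\le f(x_{n+1})+\tfrac53B_nS_n .
\]
Taking $x=x^*$ gives the first part of \eqref{eq:ucb}. Using $f(x_{n+1})\le f(x^*)$ gives the second.
\end{proof}

The next lemma holds for any design and replaces the information gain argument. Its nodes form a barycentric spanner in the sense of \citet{awerbuch}.

\begin{lemma}\label{lem:count}
There is a deterministic $z_1>0$ such that the following holds for every $s>0$. Let $A\subseteq D$ be compact with diameter at most $z_1s^{1/\varrho}$, and suppose $\sigma_{n_1}\le25s$ on $A$. Then at most $C(\sigma^2+4s^2)/s^2$ indices $n\ge n_1$ satisfy both $x_{n+1}\in A$ and $s<S_n\le2s$.
\end{lemma}
\begin{proof}
The polynomials of degree at most $J$, restricted to $A$, form a space of some dimension $m\le\binom{d+J}{d}$. Fix a basis, and choose nodes $a_1,\dots,a_m\in A$ that maximize the absolute determinant of the evaluation matrix. By Cramer's rule, every such polynomial satisfies $P(x)=\sum_i\ell_i(x)P(a_i)$ on $A$, with $|\ell_i(x)|\le1$. Apply this to the $H$-valued Taylor polynomial of $\varphi$ at a point of $A$. By (F1), if $z_1$ is small enough, then
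\[
 \Bigl\lVert\varphi(x)-\sum_i\ell_i(x)\varphi(a_i)\Bigr\rVert_H\le s/2\qquad(x\in A).
\]
Let $n$ be one of the indices counted, and put $x=x_{n+1}$. Taking the $\langle\cdot,\cdot\rangle_n$ product with $\varphi(x)$ gives
\[
 \sum_i|k_n(x,a_i)|\ge S_n^2-S_ns/2\ge s^2/2 .
\]
The potential $\Psi_n=\sum_i\sigma_n^2(a_i)$ therefore drops by
\[
 \Psi_n-\Psi_{n+1}=\frac{\sum_ik_n(x,a_i)^2}{\sigma^2+S_n^2}\ge\frac{s^4}{4m(\sigma^2+4s^2)} .
\]
The potential is nonnegative and nonincreasing, and $\Psi_{n_1}\le625ms^2$. So there are at most $2500m^2(\sigma^2+4s^2)/s^2$ such indices.
\end{proof}

\begin{lemma}\label{lem:profile}
Almost surely, for all large $N$ and $n$ and all $x\in D$,
\begin{equation}\label{eq:profile}
 \sum_{N\le i<2N}S_i\le C\sigma\sqrt N,\qquad R_n\le C\sigma\sqrt{n\beta_n},\qquad
 \sigma_n(x)\le C\Bigl(\frac\sigma{\sqrt n}+\frac{\Delta(x)}{\sqrt{\beta_n}}\Bigr).
\end{equation}
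\end{lemma}
\begin{proof}
Put $B=B_N$, so that $B\le B_i\le\sqrt2B$ for $N\le i<2N$. The indices with $S_i\le\sigma/\sqrt N$ contribute at most $\sigma\sqrt N$ to the first sum. Split the other indices into the sets
\[
 I(s)=\{N\le i<2N:\ s<S_i\le2s\},\qquad s=2^j\sigma/\sqrt N<1,\quad j\ge0 .
\]
By \eqref{eq:ucb}, every $i\in I(s)$ has $x_{i+1}\in A(s):=\{x\in D:\Delta(x)\le5Bs\}$. At the first such index, \eqref{eq:ucb} also gives $\sigma_i\le10s+15s=25s$ on $A(s)$. By Lemma~\ref{lem:growth}, $A(s)$ has diameter at most $K\min\{1,Bs\}^{1/2}$. For a sufficiently large $K$, this diameter is at most $z_1s^{1/\varrho}$ whenever
\[
 s\le s_*:=K^{-1}B^{-\varrho/(\varrho-2)} .
\]
For large $N$ we have $s_*\le\min\{\sigma,1/B\}$.

If $s\le s_*$, Lemma~\ref{lem:count} gives $\sum_{i\in I(s)}S_i\le C\sigma^2/s$. These bounds form a geometric series with sum at most $C\sigma\sqrt N$.

If $s_*<s<1$, cover $A(s)$ by at most $K(1+\min\{1,Bs\}^{d/2}s^{-d/\varrho})$ compact subsets of diameter at most $z_1s^{1/\varrho}$. Applying Lemma~\ref{lem:count} to each gives
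\[
 \sum_{i\in I(s)}S_i\le K\bigl(s^{-1}+\min\{1,Bs\}^{d/2}s^{-1-d/\varrho}\bigr)\le K\bigl(B^{\varrho/(\varrho-2)}+B^{1+d/\varrho}\bigr).
\]
For the last step, note that each term is monotone on $[s_*,1/B]$ and on $[1/B,1]$, and evaluate it at the three endpoints. There are $\mathcal O(\log N)$ levels, and $B=\mathcal O(N^{\theta/2})$. By \eqref{eq:theta}, these levels contribute $o(\sqrt N)$ in total. This proves the first bound.

The second bound follows by summing $r_{i+1}\le\frac53B_iS_i$ over dyadic blocks. For the third, take $N=\lfloor n/2\rfloor$. Some $i\in[N,2N)$ has $S_i\le C\sigma/\sqrt n$. Apply \eqref{eq:ucb} at this $i$, and use $\sigma_n\le\sigma_i$ and $B_i^2\ge\beta_{N+1}\ge\beta_n/2$.
\end{proof}

\begin{lemma}\label{lem:incr}
Put $\lambda_n=\beta_n^{-\gamma/(4+2\gamma)}$ and $\zeta_n=\sigma/\sqrt{n\beta_n}$. Almost surely, $\norm{e_n}_{C^2(D)}\to0$, and for all large $n$, all $x\in D$ and all unit vectors $\omega$,
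\begin{align}
 \norm{\partial_\omega^2\varphi(x)}_n&\le K\lambda_n,\label{eq:hess}\\
 \norm{\varphi(x)-\varphi(x^*)}_n&\le C\sigma/\sqrt n+C\lambda_n\Delta(x),\label{eq:inc1}\\
 \norm{\varphi(x)-\varphi(x^*)}_n&\le C\sqrt{\zeta_n\Delta(x)}+C\lambda_n\Delta(x)\qquad\text{on }\cC.\label{eq:inc2}
\end{align}
In particular, $f$ is measurable with respect to the completion of $\cF_\infty$.
\end{lemma}
\begin{proof}
Since $\beta_n=o(n)$, \eqref{eq:profile} gives $\sup_D\sigma_n\le K\beta_n^{-1/2}\to0$. By bounded convergence, $\Ebb e_n(x)^2=\Ebb\sigma_n^2(x)\to0$ for each $x$. The limit in (F3) is therefore $f$.

Let $0<z\le1$. The set $x+z(D-x)\subseteq D$ contains a ball of radius $z/K$. On this set, the quadratic Taylor polynomial of $\varphi$ at $x$ has $\norm\cdot_n$-norm at most $K(\beta_n^{-1/2}+z^{2+\gamma})$. A second difference of this polynomial at the center of the ball gives
\[
 z^2\norm{\partial_\omega^2\varphi(x)}_n\le K(\beta_n^{-1/2}+z^{2+\gamma}).
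\]
The choice $z=\beta_n^{-1/(4+2\gamma)}$ proves \eqref{eq:hess}. The bound \eqref{eq:inc1} follows from \eqref{eq:profile}, the triangle inequality and $\beta_n^{-1/2}\le\lambda_n$.

For \eqref{eq:inc2}, put $W=\sigma\sqrt{\beta_n/n}$. If $\Delta(x)\ge W/J^2$, then $\sigma/\sqrt n\le J^2\lambda_n\Delta(x)$, and \eqref{eq:inc1} suffices. The case $\Delta(x)=0$ is trivial. Otherwise, put $u=x-x^*$ and $\Lambda=\sqrt{W/\Delta(x)}>J$. Then $|\Lambda u|^2\le KW\to0$. By \eqref{eq:dilate}, the points $x^*+(i/J)\Lambda u$, $i=0,\dots,J$, lie in $D$ and have regret at most $2W$. By \eqref{eq:profile}, $\sigma_n\le C\sigma/\sqrt n$ at each of them.

Let $P$ be the Taylor polynomial of degree $J$ of $s\mapsto\varphi(x^*+s\Lambda u)$ at $s=0$. For $s\in[0,1]$ and large $n$, the remainder has norm at most
\[
 Ks^\varrho W^{\varrho/2}\le s\sigma/\sqrt n ,
\]
because $(1-\theta)\varrho>2$. Hence $\norm{P(i/J)}_n\le C\sigma/\sqrt n$ for $i=0,\dots,J$. Lagrange interpolation gives the same bound, with a larger $C$, for every coefficient of $P$. It follows that
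\[
 \norm{\varphi(x^*+s\Lambda u)-\varphi(x^*)}_n\le Cs\sigma/\sqrt n\qquad(0\le s\le1).
\]
Take $s=1/\Lambda$, and note that $\sigma/(\Lambda\sqrt n)=\sqrt{\zeta_n\Delta(x)}$.
\end{proof}

\section{Proofs of the Rates in Sections~\ref{se:bound} and~\ref{se:stop}}

\begin{lemma}\label{lem:width}
Let $n$ range over a deterministic infinite set of positive integers. Let $\kappa_n\in(0,1]$ and $p_n\in(0,\delta_0]$ be deterministic. Put $q_n=\log(e/p_n)$, and suppose $q_n/\kappa_n=\mathcal O((\log\log n)^2)$. Almost surely, for all large $n$,
\[
 w_n(\kappa_n,p_n)\le C\sigma\sqrt{q_n/n},\qquad\text{and on }\cC,\qquad w_n(\kappa_n,p_n)\le Cq_n\zeta_n/\kappa_n .
\]
\end{lemma}
\begin{proof}
We prove both bounds together and drop the index from $\kappa,p,q,\hx$. For the first bound, let $\varpi=\sigma\sqrt{q/n}$ and let $\mathcal Z$ be the whole probability space. For the second, let $\varpi=q\zeta_n/\kappa$ and $\mathcal Z=\cC$. We work on $\mathcal Z$. In both cases $1/n=o(\varpi)$. Since $\lambda_n$ is at most a negative power of $\log n$,
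\begin{equation}\label{eq:small}
 \kappa^{-1}\lambda_n\bigl(\sqrt q+\sqrt{\log(1/\lambda_n)}\bigr)\to0 .
\end{equation}

\emph{Step 1: linearization.}
Put $\Theta(x)=\Delta(x)+\Delta(\hx)$, so that $|x-\hx|^2\le K\Theta(x)$ by Lemma~\ref{lem:growth}. Write $\varphi(x)-\varphi(\hx)=\ell(x)+Q(x)$, where
\[
 \ell(x)=\partial_{x-\hx}\varphi(\hx),\qquad Q(x)=\int_0^1(1-s)\,\partial^2_{x-\hx}\varphi(\hx+s(x-\hx))\,ds .
\]
By \eqref{eq:hess}, $\norm{Q(x)}_n\le K\lambda_n\Theta(x)$. Apply \eqref{eq:inc1} or \eqref{eq:inc2} at $x$ and at $\hx$. This bounds $\norm{\ell(x)}_n$ by $K\lambda_n\Theta(x)$ plus $C\sigma/\sqrt n$ in the first case, or plus $C\sqrt{\zeta_n\Theta(x)}$ in the second. Now use \eqref{eq:small} and, in the second case, the inequality of arithmetic and geometric means. For each fixed $\iota\in(0,1)$ and all large $n$, we obtain
\begin{equation}\label{eq:lin}
 \sqrt q\,\norm{\ell(x)}_n\le\iota\kappa\Theta(x)+C\varpi/\iota\qquad(x\in D),
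\end{equation}
where $C$ does not depend on $\iota$.

\emph{Step 2: estimated gaps control true gaps.}
Given $\cF_n$, the vector $\nabla e_n(\hx)$ is centered Gaussian. Since $\Pbb(\chi_d^2>z)\le2^{d/2}e^{-z/4}$, for a suitable $C$ the event
\[
 \cJ_n=\bigl\{|\partial_ue_n(\hx)|\le C\sqrt q\,\norm{\partial_u\varphi(\hx)}_n\ \text{for all }u\in\Rbb^d\bigr\}
\]
satisfies $\Pbb(\cJ_n^c\mid\cF_n)\le p$. In this step and the next, suppose that $n$ is large and $\cJ_n$ holds. Taylor's theorem, the convergence $\norm{e_n}_{C^2(D)}\to0$, and \eqref{eq:lin} with a small constant $\iota$ give
\[
 |e_n(x)-e_n(\hx)|\le\tfrac12\Theta(x)+C\varpi .
\]
For $x\in\Dbb_n$ we have $\hD_n(x)=\Delta(x)-\Delta(\hx)+e_n(x)-e_n(\hx)$. Hence
\[
 \tfrac12\Delta(x)-\tfrac32\Delta(\hx)-C\varpi\le\hD_n(x)\le\tfrac32\Delta(x)-\tfrac12\Delta(\hx)+C\varpi .
\]
At $x=[x^*]_n$ we have $\hD_n(x)\ge0$ and $\Delta(x)\le K/n=o(\varpi)$. The right inequality therefore gives $\Delta(\hx)\le C\varpi$. The left inequality then gives $\Theta\le2\hD_n+C_1\varpi$ on $\Dbb_n$, for a constant $C_1$. For $w\ge C_1\varpi$ and $g(x)=w+\kappa\hD_n(x)$, we conclude that
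\begin{equation}\label{eq:g}
 \kappa\Theta(x)\le2g(x)\qquad(x\in\Dbb_n).
\end{equation}

\emph{Step 3: entropy.}
Let $w\ge C_1\varpi$. The distance $\rho_w$ is the $\norm\cdot_n$-distance between the vectors $\ell(x)/g(x)+Q(x)/g(x)$. By \eqref{eq:lin} and \eqref{eq:g}, the two summands have norms at most
\[
 v_1=q^{-1/2}\Bigl(2\iota+\frac{C\varpi}{\iota w}\Bigr),\qquad v_2=\frac{K\lambda_n}{\kappa}.
\]
Let $N_1(z)$ and $N_2(z)$ be the numbers of balls of radius $z$ needed to cover the two families of summands. Then $N_i(z)=1$ for $z\ge v_i$. The first family lies in a subspace of dimension at most $d$, so $N_1(z)\le(1+2v_1/z)^d$.

Every member of the second family has the form
\[
 \frac y\kappa\int_0^1(1-s)\,\partial_\omega^2\varphi(\hx+s(x-\hx))\,ds,\qquad |\omega|=1,\quad y=\frac{\kappa|x-\hx|^2}{g(x)}\in[0,K].
\]
Regard $(y,\omega,x)$ as free parameters in a bounded subset of $\Rbb^{2d+1}$. By (F1), this expression is $\gamma$-H\"older in them with constant $K/\kappa$. Hence $N_2(z)\le(K/(\kappa z))^{(2d+1)/\gamma}$ for $z<v_2$.

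A set whose pairwise $\rho_w$-distances exceed $4z$ has at most $N_1(z)N_2(z)$ points. Apply this to $T_m$ with $z=2^{-m-2}v$, and compare the sum in \eqref{eq:sub} with an integral. Since $v\le v_1+v_2$ and $q\ge1$,
\begin{align*}
 \Gamma_n(w)&\le Cv\sqrt q+C\sum_{i=1,2}\int_0^{v_i}\sqrt{\log N_i(z)}\,dz\\
 &\le C\Bigl(\iota+\frac{\varpi}{\iota w}\Bigr)+\frac{K\lambda_n}\kappa\bigl(\sqrt q+\sqrt{\log(1/\lambda_n)}\bigr).
\end{align*}
The last term tends to zero by \eqref{eq:small}. Choose the constant $\iota$ small, and then a constant $C_2\ge C_1$ large. For large $n$, we get $\Gamma_n(w)\le1$ for every $w\ge C_2\varpi$. Since $1/n=o(\varpi)$, it follows that $w_n(\kappa,p)\le2C_2\varpi$.

\emph{Step 4: removing $\cJ_n$.}
Let $\mathcal U_n=\{w_n(\kappa,p)>2C_2\varpi\}$, which belongs to $\cF_n$. Let $\mathcal Z_M$ be the part of $\mathcal Z$ on which $\cJ_n\cap\mathcal U_n$ occurs for no $n\ge M$. Steps 1--3 show that the events $\mathcal Z_M$ exhaust $\mathcal Z$ up to a null set. For $n\ge M$, on $\mathcal U_n$,
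\[
 \Pbb(\mathcal Z_M\mid\cF_n)\le\Pbb(\cJ_n^c\mid\cF_n)\le\delta_0<1 .
\]
By Lemma~\ref{lem:incr}, $\mathcal Z_M$ belongs to the completion of $\cF_\infty$. L\'evy's zero--one law gives $\Pbb(\mathcal Z_M\mid\cF_n)\to1$ almost surely on $\mathcal Z_M$. So, almost surely on $\mathcal Z_M$, only finitely many $\mathcal U_n$ occur.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $n=n(t)$, $\kappa=\kappa_n$ and $w=w_n(\kappa_n,p_n)$. By the Borel--Cantelli lemma, $\cE_n(\kappa_n,p_n)$ holds for all large powers of two. On this event,
\[
 (1-\kappa)\hD_n([x_t]_n)\le f(\hx_n)-f([x_t]_n)+w\le r_t+K/n+w .
\]
For $\kappa\le1/2$ we have $(1+\kappa)/(1-\kappa)\le1+4\kappa\le3$. Hence \eqref{eq:ct} gives
\[
 c_t\le(1+4\kappa)r_t+5w+K/n .
\]
For large $t$ we have $q_n\le3\log\log n$, $t/2\le n<t$ and $\beta_n\ge\beta_t/2$. Both claims now follow from Lemma~\ref{lem:width}, since $K/n$ is of smaller order than either stated term.
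\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stop}(ii)]
Apply Lemma~\ref{lem:width} with $\kappa_n=1$ and $p_n=\delta_0$, and put $q=\log(e/\delta_0)$. Almost surely, $w_n(1,\delta_0)+1/n\le C\sigma\sqrt{q/n}$ for large $n$. This proves termination and the first bound.

On $\cC$, the same quantity is at most $C_3q\sigma/\sqrt{n\beta_n}$ for large $n$, for a constant $C_3$. Take $n=\lceil C_3^2q^2\rceil n_\epsilon$, which tends to infinity as $\epsilon\to0$. Since $\beta_t$ is nondecreasing, $n\beta_n\ge C_3^2q^2\sigma^2/\epsilon^2$. Thus $\tau_\epsilon\le n$ for small $\epsilon$.
\end{proof}

\section{Proofs of the Lower Bounds}

\begin{proof}[Proof of Proposition~\ref{prop:old}]
The first two claims use only Assumption~\ref{as:bayes}. Put $\underline\sigma_t=\sigma/\sqrt{t+\sigma^2}$. By \eqref{eq:floor},
\[
 \bar c_t\ge(\eta_t^{1/2}+\alpha_t^{1/2})\underline\sigma_t+t^{-s_t}.
\]
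Thus $\bar c_1\ge1$. For $t\ge2$, \eqref{eq:budget} gives $\bar c_t\ge2\bar\Phi^{-1}(t^{-2})\underline\sigma_t$. This deterministic lower bound is positive and asymptotic to $4\sigma\sqrt{\log t/t}$. Inverting it gives the bound on $\bar\tau_\epsilon$.

Now add Assumption~\ref{as:smooth}, and put $\eta_t'=2.1\log t$ and $\alpha_t'=(d+\frac52)\log t$. By the Borel--Cantelli lemma, $|e_{t-1}(x_t)|\le\sqrt{\eta_t'}\,\sigma_{t-1}(x_t)$ for large $t$. Also $\alpha_t'\le\beta_t$ for large $t$. Combining these facts with \eqref{eq:crude} at $x^*$, the UCB rule and \eqref{eq:floor} gives
\[
 r_t\le\bigl(\sqrt{\beta_t}+\sqrt{\eta_t'}\bigr)\sigma_{t-1}(x_t)-\bigl(\sqrt{\beta_t}-\sqrt{\alpha_t'}\bigr)\underline\sigma_t .
\]
Therefore
\[
 \bar c_t-r_t\ge\bigl(\sqrt{\eta_t}-\sqrt{\eta_t'}\bigr)\sigma_{t-1}(x_t)+\Bigl[\bigl(\sqrt{\alpha_t}-\sqrt{\alpha_t'}\bigr)\underline\sigma_t+t^{-s_t}\Bigr].
\]
If $s_t\ge(d-1)/(2d)$, then \eqref{eq:budget} gives $\alpha_t\ge(d+3-o(1))\log t\ge\alpha_t'$. Otherwise, $t^{-s_t}\ge t^{-1/2+1/(2d)}\ge\sqrt{\alpha_t'}\,\underline\sigma_t$. In both cases the bracket is nonnegative for large $t$. Finally, $\sqrt{\eta_t}\ge(2-o(1))\sqrt{\log t}$ and $2-\sqrt{2.1}>1/2$, so \eqref{eq:floor} completes the proof.
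\end{proof}

The remaining proofs use the fact that a run with small regret has a concentrated design, and so learns little about the slope of $f$. This mechanism is familiar from \citet{shamir} and \citet{keskin}. Let $\bar x_n$ be the mean of $x_1,\dots,x_n$, and put $V_n=\sum_{i\le n}|x_i-\bar x_n|^2$. For $n=0$, take any $\bar x_0\in D$ and $V_0=0$. By Lemmas~\ref{lem:growth} and~\ref{lem:profile}, almost surely,
\begin{equation}\label{eq:V}
 V_n\le\sum_{i\le n}|x_i-x^*|^2\le KR_n\le K\sqrt{n\beta_n}\qquad(n\ge1).
\end{equation}

If $D$ is a polytope, let $\mathcal V$ be the finite set of unit directions of its edges. Otherwise, let $\mathcal V$ consist of one fixed unit vector. On $\cI$, some $\omega\in\mathcal V$ satisfies $x^*+z\omega\in D$ for all small $|z|$, and then $\partial_\omega f(x^*)=0$. Let $\cI_M$ be the part of $\cI$ on which $\norm{\nabla^2f(x)}_{\rm op}\le M$ and $|x-x^*|^2\le M\Delta(x)$ for all $x\in D$. These events increase to $\cI$ up to a null set.

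\begin{lemma}\label{lem:anti}
There is a deterministic $K_0$, depending on $D$, $k$ and $\sigma$, such that for every design,
\begin{equation}\label{eq:slope}
 \norm{\partial_\omega\varphi(x)}_n^2\ge\frac1{K_0(1+V_n)}\qquad(x\in D,\ \omega\in\mathcal V).
\end{equation}
Moreover, for all $\cF_n$-measurable $\xi\in D$ and $z\ge0$,
\begin{equation}\label{eq:anti}
 \Pbb\bigl(\cI_M\cap\{\Delta(\xi)\le z\}\mid\cF_n\bigr)\le K_0M^{3/2}\sqrt{z(1+V_n)} .
\end{equation}
\end{lemma}
\begin{proof}
By (F2), choose $h_0,h_1\in H$ that are close in $C^1(D)$ to $1$ and to $x\mapsto\omega\cdot x$, respectively. Put
\[
 h=h_1-\frac{h_1(\bar x_n)}{h_0(\bar x_n)}\,h_0 .
\]
If the approximations are close enough, then $|\nabla h-\omega|\le1/2$ on $D$ and $\norm h_H$ is bounded, uniformly over $\bar x_n\in D$. Since $h(\bar x_n)=0$, we have $|h(x_i)|\le\frac32|x_i-\bar x_n|$. By the Cauchy--Schwarz inequality,
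\[
 \tfrac14\le\langle h,\partial_\omega\varphi(x)\rangle_H^2\le\langle h,A_nh\rangle_H\,\norm{\partial_\omega\varphi(x)}_n^2
 \le\Bigl(\norm h_H^2+\frac{9V_n}{4\sigma^2}\Bigr)\norm{\partial_\omega\varphi(x)}_n^2 .
\]
This proves \eqref{eq:slope}.

On $\cI_M\cap\{\Delta(\xi)\le z\}$, some $\omega\in\mathcal V$ satisfies $|\partial_\omega f(\xi)|\le M|\xi-x^*|\le M^{3/2}\sqrt z$. For each fixed $\omega$, the variable $\partial_\omega f(\xi)$ is Gaussian given $\cF_n$, and \eqref{eq:slope} bounds its variance from below. Bounding its density and summing over $\mathcal V$ gives \eqref{eq:anti}, after enlarging $K_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By (F2), some $h\in H$ has $\max_Dh>\max_{\partial D}h$. Every uniform neighborhood of an element of $H$ has positive prior probability \citep{bogachev}. Hence $\Pbb(\cI)>0$.

(i) Let $\mathcal G_M=\cI_M\cap\{r_t\le c'_t\text{ for all }t\ge M\}$. For $t\ge M$, \eqref{eq:anti} with $\xi=x_t$ gives
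\[
 \Pbb(\mathcal G_M\mid\cF_t)\le K_0M^{3/2}\sqrt{c'_t(1+V_t)} .
\]
By Lemma~\ref{lem:incr} and L\'evy's zero--one law, the left side tends to $1$ almost surely on $\mathcal G_M$. Then \eqref{eq:V} gives $\liminf_tc'_t\sqrt{t\beta_t}>0$ there. Take the union over integers $M$. The bound on $c_t/c'_t$ follows from \eqref{eq:main} and $r_t\le c'_t$.

(ii) Let $\cI'_M=\cI_M\cap\{V_n\le M\sqrt{n\beta_n}\text{ for all }n\ge1\}$. By \eqref{eq:V}, $\Pbb(\cI\setminus\cI'_M)\to0$ as $M\to\infty$. Fix $u\in(0,\frac12]$, let $\epsilon$ be small, and put $N=\lfloor un_\epsilon\rfloor$. The minimality of $n_\epsilon$ gives
\[
 N\beta_N\le2u(n_\epsilon-1)\beta_{n_\epsilon-1}\le2u\sigma^2/\epsilon^2 .
\]
For each $n\le N$, apply \eqref{eq:anti} on the $\cF_n$-event $\{\tau'_\epsilon=n,\ V_n\le M\sqrt{N\beta_N}\}$. These events are disjoint, so
\[
 \Pbb\bigl(\cI'_M,\ \tau'_\epsilon\le un_\epsilon,\ \Delta(\xi'_\epsilon)\le\epsilon\bigr)\le K_0M^{3/2}\bigl(\epsilon+M\sigma\sqrt{2u}\bigr)^{1/2}.
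\]
Let $\epsilon\to0$, then $u\to0$, and then $M\to\infty$. This proves the limit. The last claim follows from
\[
 \Pbb(\tau'_\epsilon>un_\epsilon)\ge\Pbb(\cI)-\delta-\Pbb\bigl(\cI,\ \tau'_\epsilon\le un_\epsilon,\ \Delta(\xi'_\epsilon)\le\epsilon\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cum}]
The upper bound is part of Lemma~\ref{lem:profile}. On $\cI$, take $\omega\in\mathcal V$ such that $x^*+z\omega\in D$ for small $|z|$. Then $\Delta(x^*+z\omega)\le Kz^2$. Divide \eqref{eq:inc2} by $z$ and let $z\downarrow0$. This gives $\norm{\partial_\omega\varphi(x^*)}_n^2\le K\zeta_n$ for large $n$. By \eqref{eq:slope} and \eqref{eq:V}, $R_n\ge\sqrt{n\beta_n}/K$ for large $n$.

Finally, let $\kappa_n=1/\log\log n$ for large $n$. Summing \eqref{eq:main} gives
\[
 \sum_{t=2}^Tc_t\le(1+o(1))R_T+o(\sqrt T)=(1+o(1))R_T
\]
on $\cI$. On the event in Theorem~\ref{thm:main}(i), the same sum is at least $R_T-r_1$.
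\end{proof}

\end{document}
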